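\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[margin=1in]{geometry}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pf}[1]{\medskip\noindent{\sc #1}}
\newcommand{\step}[2]{\smallskip\noindent{\sc Step #1} [#2]\\}
\newcommand{\ep}{~$\Box$\medskip}

\title{Anticomonotonicity without Continuity:\\ How Much of Cauchy's Equation Survives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Principi, Wakker, and Wang showed that a functional on bounded measurable functions (acts) that is additive for anticomonotonic (``AC'') pairs is additive, provided that it is continuous or monotonic or that the state space is finite. They asked whether the proviso is needed. This paper shows that it can be dropped if and only if the sigma-algebra is finite, and determines what remains true otherwise. Call an act thin if the Lebesgue measure of the $\eps$-neighborhood of its range tends to $0$ at a primitive recursive rate. On the thin acts, every AC additive functional agrees with a unique additive functional. At each other act this agreement fails for some AC additive functional, even a homogeneous one. For AC additive functionals, linearity follows from Borel measurability, from a one-sided bound on a ball, or from continuity along truncations. On infinite sigma-algebras it does not follow from the Baire property.

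\medskip\noindent
\textbf{Keywords}: Anticomonotonicity, Cauchy's equation, hedging, automatic continuity, Ackermann hierarchy\\
\textbf{JEL Classification}: D81, C60, C02
\end{abstract}

\section{Introduction}

\noindent Restricted forms of Cauchy's equation $I(X+Y)=I(X)+I(Y)$ underlie many models of decision and pricing. Schmeidler (1986) imposed the equation only for comonotonic acts, which move together, and obtained the Choquet integral under monotonicity. Anticomonotonic (AC) acts move against each other, so that each hedges the other. Aouani, Chateauneuf, and Ventura (2021) used them to study diversification. Principi, Wakker, and Wang (2025), henceforth PWW, discovered that the AC restriction of Cauchy's equation behaves very differently from the comonotonic one. By their Theorem 1, it implies the full equation if $I$ is continuous, if $I$ is monotonic, or if the state space is finite. From this theorem they derived AC foundations of expected utility, arbitrage-free pricing, and bookmaking.

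How much of this is due to the AC axiom, and how much to the side conditions? PWW (Appendix A) left open whether the axiom alone implies additivity on general state spaces, and expected that it does not. We know of no later answer. This paper confirms their expectation for every infinite sigma-algebra, even if the functional is required to be homogeneous (Corollary \ref{cor}).

The main result (Theorem \ref{main}) says more. With no regularity assumed, each AC additive functional has a canonical additive part, and we identify exactly the acts at which the two must agree. The criterion depends only on the set of outcomes that the act can yield. The Lebesgue measure of the $\eps$-neighborhood of that set has to vanish at a primitive recursive rate as $\eps\to0$. Any power of $\eps$ is fast enough, and so is the reciprocal of any iterated logarithm. The reciprocal of the inverse Ackermann function is too slow. Recursion does not appear in the axiom. It enters because any consequence of the axiom can use it only finitely many times.

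We then return to the side conditions. Continuity and monotonicity can be replaced by each of three weaker conditions (Theorem \ref{regular}). The Baire property, which suffices for the unrestricted equation, does not suffice here (Proposition \ref{baire}). Finally, PWW conjectured that several of their results survive when AC is narrowed to a maxmin condition. Appendix A verifies this for their Theorem 1.

\section{Anticomonotonic additivity without regularity: thin acts}\label{sec.thin}

\noindent This section states the main result. The setting is that of PWW. A nonempty \emph{state space} $\Omega$ carries a sigma-algebra $\F$ of \emph{events}. \emph{Acts} are the bounded measurable functions $\Omega\to\R$. They form the Banach space $B(\Omega,\F)$ under the sup-norm, and a \emph{functional} is any map $I:B(\Omega,\F)\to\R$. An act is \emph{simple} if its range is finite. Acts $X,Y$ are \emph{AC} if
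\[
(X(\omega)-X(\omega'))(Y(\omega)-Y(\omega'))\le0\quad\text{for all }\omega,\omega',
\]
and \emph{comonotonic} if the reverse inequality always holds. We call $I$ \emph{additive} if
\begin{equation}\label{cauchy}
I(X+Y)=I(X)+I(Y)
\end{equation}
for all acts, and \emph{AC additive} if Eq.\ \ref{cauchy} holds for all AC pairs. It is \emph{homogeneous} if $I(\alpha X)=\alpha I(X)$ for all real $\alpha$, \emph{linear} if it is additive and homogeneous, and \emph{monotonic} if $X\ge Y$ implies $I(X)\ge I(Y)$. We write $\N=\{1,2,\dots\}$ and assume the axiom of choice.

The \emph{primitive recursive} functions are those built from zero, successor, and projections by composition and by recursion on one integer variable. Their growth is described by the Ackermann hierarchy:
\begin{equation}\label{ack}
F_1(k)=2k,\qquad F_{r+1}(0)=1,\qquad F_{r+1}(k+1)=F_r(F_{r+1}(k)).
\end{equation}
Thus $F_2(k)=2^k$, and $F_3(k)$ is a tower of $k$ twos. Each $F_r$ is strictly increasing, and $F_{r+1}(k)\ge F_r(k)\ge 2k$. We use the classical majorization theorem (see P\'eter, 1967): for every primitive recursive $G$ there is an $r$ such that $G(k)\le F_r(k)$ for all large $k$.

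\begin{definition}
For an act $X$, let $v_X(\eps)$ be the Lebesgue measure of the open $\eps$-neighborhood of $X(\Omega)$. A \emph{modulus} of $X$ is a function $G:\N\to\N$ such that
\[
v_X(1/G(k))\le 1/k\quad\text{for all }k\in\N .
\]
The act $X$ is \emph{thin} if it has a primitive recursive modulus.
\end{definition}

An act has some modulus if and only if the closure of its range is Lebesgue null. It is thin if $v_X(\eps)=O(\eps^\delta)$ for some $\delta>0$, that is, if its range has upper box dimension below $1$.

Every act $Z$ is a sum of two thin acts. Let $Z^{\rm o}$ result from the fractional part of $Z$ by keeping the binary digits in odd positions and replacing the others by $0$. (Binary expansions never end in an infinite string of ones.) Put $Z^{\rm e}=Z-Z^{\rm o}$. The range of either act is covered by $O(2^n)$ intervals of length $4^{-n}$, so
\begin{equation}\label{split}
Z=Z^{\rm e}+Z^{\rm o},\qquad v_{Z^{\rm e}}(\eps)+v_{Z^{\rm o}}(\eps)=O(\eps^{1/2}).
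\end{equation}

\begin{theorem}[Cauchy's equation for anticomonotonicity, without regularity]\label{main}
The following statements hold for every $(\Omega,\F)$.
\begin{enumerate}[label=(\alph*)]
\item For each AC additive functional $I$, exactly one additive functional $J$ agrees with $I$ on all thin acts.
\item For each act $Z$ that is not thin, there is a homogeneous AC additive functional $R$ that vanishes on all thin acts and has $R(Z)=1$.
\end{enumerate}
Hence, for thin acts $X_1,\dots,X_p$, the equality $I(\sum_i X_i)=\sum_i I(X_i)$ holds for all AC additive $I$ if and only if $\sum_iX_i$ is thin.
\end{theorem}

Call $J$ the \emph{additive part} of $I$. The additive part of $R$ is $0$. The thin acts are therefore precisely the acts at which every AC additive functional equals its additive part. Equivalently, AC additivity forces $I(Z)=I(Z^{\rm e})+I(Z^{\rm o})$ if and only if $Z$ is thin.

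Appendix B contains the proofs. In outline, (a) starts from PWW's argument for finite spaces, which shows that $I$ is additive on the functions of bounded variation of any one act. By regrouping digits, we deduce that $I$ respects every additive relation among acts whose ranges have dimension below $1$. This defines $J$. An act with rate $F_{r+1}$ is then split, by functions of bounded variation, into acts with rate $F_r$, and induction gives $I=J$ on thin acts. For (b), linear algebra reduces the claim to showing that no finite list of instances of the axioms forces $R(Z)=0$. Given such a list, we use difference quotients with respect to $Z$ to solve it approximately while assigning the value $1$ to $Z$.

The answer to the question of PWW follows.

\begin{corollary}\label{cor}
These three conditions on $(\Omega,\F)$ are equivalent.
\begin{enumerate}[label=(\roman*)]
\item $\F$ is finite.
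\item Every AC additive functional is additive.
\item Every homogeneous AC additive functional is additive.
\end{enumerate}
\end{corollary}

Additivity can fail even at acts whose ranges have countable closure.

\begin{example}\label{streams}
Let $\Omega=\N$ with all subsets as events, so that acts are bounded streams of outcomes. For $0<p<\infty$, every stream in $\ell^p$ is thin. Each AC additive functional on $\ell^\infty$ is thus additive on $\ell^p$. In contrast, some homogeneous AC additive functional on $\ell^\infty$ violates Eq.\ \ref{cauchy} at two nonnegative streams that converge to $0$.
\end{example}

For comonotonic additivity on finite state spaces, Couceiro and Marichal (2011) described the solutions without regularity assumptions. Our $R$ also recalls the nonlinear quasi-states of Aarnes (1991), which are linear on the functions of any one continuous function. Those are monotonic and owe their existence to the topology of the underlying space. By PWW's theorem, no monotonic example exists here.

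\section{The intuition of thinness}

\noindent This section is informal and is not used in the proofs. Suppose that $Z$ takes all values in an interval, and regard other acts as functions of $Z$. Consider the rule that assigns to an act its derivative with respect to $Z$ if there is one, and $0$ otherwise. The rule is not additive. It gives $1$ to $Z$ but $0$ to $Z^{\rm e}$ and $Z^{\rm o}$, whose ranges are too small to allow a nonzero derivative.

Hedges cannot detect this failure. If $X$ and $Y$ are AC, then the points $(X(\omega),Y(\omega))$ lie on a decreasing curve, and such a curve has a tangent almost everywhere. As soon as one of $X$, $Y$, and $X+Y$ has a nonzero derivative, all three should be differentiable, and then their derivatives add up.

Now suppose that the range of $Z$ resembles an interval only over long but finite stretches of scales. To find an approximate tangent to one curve, we must search through many scales. To find tangents to two curves, we must nest one search inside the other. Each further hedge thus costs one more recursion, as in Eq.\ \ref{ack}. An act fails to be thin exactly when its range leaves room for any finite number of nested searches.

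The search through scales is the energy pigeonhole argument of quantitative differentiation; see Tao (2009), and also Jones (1988) on bi-Lipschitz pieces of Lipschitz maps. Measuring finite sets against growth functions is in the spirit of Ketonen and Solovay (1981). The version needed here, Lemma \ref{diff}, is proved in full.

\section{Anticomonotonic additivity with regularity: linearity}

\noindent We next ask which side conditions exclude the functionals of Theorem \ref{main}(b). Topological terms refer to the sup-norm. We call $I$ \emph{continuous along truncations} if, for each act $X$, the real function $t\mapsto I(\min(X,t))$ is continuous. In insurance terms, the value of a capped claim is continuous in the cap. Wakker (1993) used a related condition on preferences to treat unbounded acts.

\begin{theorem}\label{regular}
For an AC additive functional $I$, these four conditions are equivalent.
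\begin{enumerate}[label=(\roman*)]
\item $I$ is linear and continuous.
\item $I$ is bounded above, or bounded below, on some ball of positive radius.
\item $I$ is Borel measurable.
\item $I$ is continuous along truncations.
\end{enumerate}
\end{theorem}

Continuity and monotonicity each imply (ii), so the theorem contains those two cases of PWW's Theorem 1. For additive functionals, the sufficiency of (ii) and (iii) is classical. Indeed, by the Banach--Pettis theorem, an additive real function on a Banach space is continuous as soon as it has the \emph{Baire property}, meaning that inverse images of open sets are open up to meager sets (Kechris, 1995, Theorem 9.10). This last result has no AC version.

\begin{proposition}\label{baire}
The acts whose range has Lebesgue null closure form a dense $G_\delta$ set. If $\F$ is infinite, then some homogeneous AC additive functional $R$ vanishes on this set without being identically $0$. This $R$ has the Baire property and is not additive.
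\end{proposition}

\begin{example}[Bookmaking]
Let $\F$ be infinite, let $R$ be as in Proposition \ref{baire}, and take $Z$ with $R(Z)=1$. For a probability measure $P$, let a preference relation maximize $I=\E_P+R$. Every act $X$ has the certainty equivalent $I(X)$. The AC bookmaking axiom of PWW holds: if $X\sim x$ for a constant $x$, and $X,Y$ are AC, then $X+Y\sim x+Y$. On a dense $G_\delta$ set containing all simple acts, the agent maximizes expected value. Nevertheless, for $x=\E_P(Z^{\rm e})$ we have $Z^{\rm e}\sim x$ and $Z^{\rm e}+Z^{\rm o}\succ x+Z^{\rm o}$.
\end{example}

\section{Conclusion}

\noindent Taken alone, AC additivity ties a functional to its additive part at the thin acts and at no others. It implies full additivity only when there are finitely many events. For other sigma-algebras a side condition is indispensable, but a weak one, such as Borel measurability, is enough.

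\section*{Appendix A: Maxmin related acts}

\noindent Following the maxmin conditions of Anger (1977) and others, PWW proposed narrowing AC to pairs for which either one of the two acts is best at every state, or one of the two is worst at every state. For their Theorem 1, the second kind of pair already suffices. Call $X,Y$ \emph{exclusive} if, for each $\omega$, $X(\omega)=\inf X$ or $Y(\omega)=\inf Y$. Such pairs are AC. Up to constants, they are the mutually exclusive risks of Dhaene and Denuit (1999).

\begin{proposition}\label{maxmin}
Suppose that $I$ satisfies Eq.\ \ref{cauchy} for all exclusive pairs. Then
\begin{equation}\label{simple}
I(X+S)=I(X)+I(S)\quad\text{for all acts $X$ and all simple acts $S$.}
\end{equation}
In particular, $I$ is additive if $\F$ is finite. If $I$ is monotonic, or continuous at one point, then it is linear and continuous.
\end{proposition}

\section*{Appendix B: Proofs}

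\noindent The proofs follow the order of the statements. Two lemmas are proved along the way.

\pf{Proof of Theorem \ref{main}(a).} Let $I$ be AC additive. Part (i) of the next lemma is the argument of PWW's Lemma 11, with the values of an act $W$ in place of the indexes of the states.

\begin{lemma}\label{bv}
We have $I(0)=0$ and $I(-X)=-I(X)$. Further, $I$ is additive on each of the following linear spaces.
\begin{enumerate}[label=(\roman*)]
\item For an act $W$: all acts $f(W)$, where $f$ has bounded variation on the set $W(\Omega)$.
\item For successively finer partitions $\Pi_0,\Pi_1,\dots$ of $\Omega$, where $\Pi_j$ consists of $N_j<\infty$ nonempty events: all acts $\sum_jU_j$, where $U_j$ is constant on each event of $\Pi_j$ and $\sum_jN_j\|U_j\|<\infty$.
\end{enumerate}
\end{lemma}

\pf{Proof.} The first claims follow from the AC pairs $(0,0)$ and $(X,-X)$. If $X,Y$ are comonotonic, then $X+Y$ and $-Y$ are AC. So Eq.\ \ref{cauchy} also holds for comonotonic pairs.

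For (i), use Jordan decompositions $f=f_1+f_2$ and $g=g_1+g_2$ into bounded functions, with $f_1,g_1$ nondecreasing and $f_2,g_2$ nonincreasing. Bounded monotone functions of $W$ are acts, and any two of them are comonotonic or AC. Hence
\begin{align*}
I(f(W)+g(W))&=I((f_1+g_1)(W))+I((f_2+g_2)(W))\\
&=\textstyle\sum_{i=1}^2\big(I(f_i(W))+I(g_i(W))\big)=I(f(W))+I(g(W)).
\end{align*}

For (ii), assign to the events of $\Pi_j$ disjoint nondegenerate compact intervals of length at most $2^{-j}$, each inside the interval assigned to its parent in $\Pi_{j-1}$. Let $W(\omega)$ be the common point of the intervals assigned to the events containing $\omega$. As a uniform limit of simple acts, $W$ is an act. Each $U_j$ is a step function of $W$ with variation at most $2N_j\|U_j\|$. So (i) applies. $QED$

\medskip
For integers $n\ge0$ put
\[
\rho_n(x)=x-2^{-n}\lfloor2^nx\rfloor\in[0,2^{-n}),\qquad
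\theta_X(n)=2^{-n}\,\#\{\lfloor2^nX(\omega)\rfloor:\omega\in\Omega\}.
\]
Thus $\theta_X(n)$ is the total length of the dyadic intervals of length $2^{-n}$ that meet $X(\Omega)$. It is nonincreasing in $n$, and $\theta_X(n)\le v_X(2^{-n})\le3\theta_X(n)$.

Say that $X$ has \emph{level} $r$ if $\theta_X(F_r(k))=O(2^{-\delta k})$ for some $\delta>0$. Every thin act has some level. Indeed, if $G$ is a primitive recursive modulus, then $G(2^k)\le F_r(k)$ for some $r$ and all large $k$, and for those $k$ we get $\theta_X(F_r(k))\le2^{-k}$. Level $1$ means that $v_X(\eps)=O(\eps^\delta)$ for some $\delta>0$. It is preserved under $X\mapsto-X$, and it holds for simple acts and for $Z^{\rm e},Z^{\rm o}$.

\step{1}{If $X_1,\dots,X_p$ have level $1$ and $\sum_iX_i=0$, then $\sum_iI(X_i)=0$}
Choose $b\in\N$ with $\beta=2^b>p$. Expand acts in base $\beta$, as $X=\sum_{j\ge0}d_j(X)$, where
\[
d_0(X)=\lfloor X\rfloor,\qquad d_j(X)=\rho_{b(j-1)}(X)-\rho_{bj}(X)\quad(j\ge1).
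\]
For $j\ge1$, the act $d_j(X)$ takes at most $\beta$ values and has norm at most $\beta^{1-j}$. For $c=0,\dots,p$, let $X_i^c$ be the sum of $d_j(X_i)$ over $j\equiv c\pmod{p+1}$, and let $C^c=\sum_iX_i^c$. We apply Lemma \ref{bv}(ii) three times. Each time the $j$th terms have norm $O(\beta^{-j})$, so it suffices to check that $\sum_jN_j\beta^{-j}<\infty$.

First fix $i$, and let $\Pi_j$ be generated by $\lfloor\beta^jX_i\rfloor$. Then $N_j\beta^{-j}=\theta_{X_i}(bj)$, which is summable because $X_i$ has level $1$. Hence $I(X_i)=\sum_cI(X_i^c)$.

Next fix $c$, and let $\Pi_j$ be generated by all $d_l(X_i)$ with $i\le p$, $l\le j$, and $l\equiv c\pmod{p+1}$. Then $N_j=O(\beta^{pj/(p+1)})$. Hence $\sum_iI(X_i^c)=I(C^c)$.

Finally consider the carries $K_j=\sum_i\rho_{bj}(X_i)$, with $K_{-1}=0$. Because $\sum_iX_i=0$, each value of $K_j$ is a multiple of $\beta^{-j}$ in $[0,p\beta^{-j})$. Also $\sum_id_j(X_i)=K_{j-1}-K_j$ for $j\ge0$. Let $\Pi_j$ be generated by $K_0,\dots,K_j$. Then $N_j\le p^{j+1}$, and $p<\beta$. Hence $\sum_cI(C^c)=I(\sum_cC^c)=I(0)=0$. The three equalities together prove the claim.

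\step{2}{Definition and uniqueness of $J$}
By Eq.\ \ref{split}, each act $Z$ is a finite sum $\sum_iX_i$ of acts of level $1$. Put $J(Z)=\sum_iI(X_i)$. By Step 1 and $I(-X)=-I(X)$, this number does not depend on the decomposition. Joining decompositions shows that $J$ is additive, and $J=I$ at level $1$. Any additive functional that agrees with $I$ on thin acts equals $J$, again by Eq.\ \ref{split}.

\step{3}{If $I=J$ at level $r$, then $I=J$ at level $r+1$}
Let $X$ have level $r+1$ and put $n_j=F_{r+1}(j)$ for $j\ge0$. Then $n_0=1$, $n_{j+1}=F_r(n_j)\ge2n_j$, and $\sum_j\theta_X(n_j)<\infty$. Write $X=S+X'+X''$, where $S=X-\rho_1(X)$ is simple and
\[
X'=\sum_{j\text{ even}}(\rho_{n_j}-\rho_{n_{j+1}})(X),\qquad
X''=\sum_{j\text{ odd}}(\rho_{n_j}-\rho_{n_{j+1}})(X).
\]
The variation of $\rho_n$ on $X(\Omega)$ is at most $2\theta_X(n)$. This is because $\rho_n$ rises by at most $2^{-n}$ within each dyadic interval of length $2^{-n}$ that meets $X(\Omega)$, and changes by at most $2^{-n}$ from one such interval to the next. So $S,X',X''$ are functions of $X$ of bounded variation, and Lemma \ref{bv}(i) gives
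\[
I(X)=I(S)+I(X')+I(X'').
\]
It suffices to show that $X'$ and $X''$ have level $r$, for then the right-hand side is $J(X)$.

Let $Y$ be $X'$ or $X''$. Call the digit positions in $(n_j,n_{j+1}]$ block $j$, and call position $1$ block $-1$. Block $j$ has at least $n_{j+1}/2$ positions. The act $Y$ arises from the fractional part of $X$ by erasing (replacing by $0$) the binary digits in block $-1$ and in every second block among $0,1,2,\dots$. If $z$ of the first $n$ positions are erased, then $\theta_Y(n)\le2^{-z}$.

Given $k\ge1$, take $j$ with $n_j\le k<n_{j+1}$, so that $n_{j+1}\le F_r(k)<n_{j+2}$. We count erased positions up to $F_r(k)$. If block $j$ is erased, there are at least $n_{j+1}/2\ge k/2$. Otherwise blocks $j-1$ and $j+1$ are erased, and there are at least
\[
n_j/2+F_r(k)-F_r(n_j)\ge n_j/2+k-n_j\ge k/2 .
\]
Thus $\theta_Y(F_r(k))\le2^{-k/2}$, and $Y$ has level $r$. By induction, $I=J$ on all thin acts.\ep

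\pf{Proof of Theorem \ref{main}(b).} A set of reals is \emph{$\delta$-separated} if its points are at least $\delta$ apart. For $G:\N\to\N$, call a finite set $A\subset\R$ \emph{$G$-large} if there are $D,N\in\N$ such that
\begin{equation}\label{large}
A\text{ is $1/N$-separated},\qquad \#A\ge N/D,\qquad N\ge G(D).
\end{equation}
The \emph{slopes} of a function $U$ on $A$ are the quotients $(U(s)-U(t))/(s-t)$ for distinct $s,t\in A$. Given $M\in\N$, call $U$ \emph{straight} on $A$ if its slopes lie in a closed interval of length $1/M$. Straightness passes to subsets. A function $W$ \emph{controls} a function $U$ on the same domain if $|U(s)-U(t)|\le|W(s)-W(t)|$ for all $s,t$.

\begin{lemma}\label{diff}
Fix $M\in\N$. For each $G:\N\to\N$ there is a function $G^+\ge G$, primitive recursive if $G$ is, with the following property. Let $A$ be $G^+$-large. Let $W:A\to[-M,M]$ control $U_1,U_2,U_3$ and satisfy $|W(s)-W(t)|\ge|s-t|/M$ for all $s,t\in A$. Then $A$ has a $G$-large subset on which $U_1,U_2,U_3$ are all straight.
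\end{lemma}

\pf{Proof.} For $D\in\N$ put
\[
L=6M^2,\qquad\sigma=\frac1{16D},\qquad\eps=\frac{\sigma^2}{8LM},\qquad T=\Big(\frac{16L^2D}{\eps}\Big)^2,
\]
\[
P_0=1,\qquad P_{j+1}=\frac{4L^2}{\eps}\,P_j\,G(6DP_j),\qquad G^+(D)=P_T+G(D).
\]
Both $1/\eps$ and $T$ are polynomials in $D$ with nonnegative integer coefficients. Hence $P_j$ divides $P_{j+1}$, and $G^+$ is primitive recursive if $G$ is. Let $D,N$ witness that $A$ is $G^+$-large, so that $N\ge P_T$.

Put $w=(W+M)/(3M)$, with values in $[0,1)$. Each of $t,U_1(t),U_2(t),U_3(t)$ is a $3M^2$-Lipschitz function of $w(t)$. Extend these four functions from the finite set $w(A)$ to $[0,1]$, linearly between its points and as constants outside. This gives a map $g:[0,1]\to\R^4$, $L$-Lipschitz for the Euclidean norm, with
\[
g(w(t))=(t,U_1(t),U_2(t),U_3(t))\quad\text{for }t\in A.
\]
In particular, $|w(s)-w(t)|\ge|s-t|/L$. We number the coordinates $0,1,2,3$.

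\emph{Choice of two scales.} Let $g_j$ be the piecewise linear interpolation of $g$ at the multiples of $1/P_j$. On each of its pieces, $g_j'$ is the average of $g_{j+1}'$. Therefore $\|g'_{j+1}-g'_j\|_2^2=\|g'_{j+1}\|_2^2-\|g'_j\|_2^2$. These numbers sum to at most $L^2$, so one of them with $j<T$ is at most $L^2/T$. For this $j$, the function $h=|g'_{j+1}-g'_j|$ satisfies
\[
\int_0^1h\le\frac{L}{\sqrt T}=\frac{\eps}{16LD}.
\]
Write $P=P_j$ and $P'=P_{j+1}$. Call the intervals $[i/P,(i+1)/P)$ in $[0,1)$ \emph{coarse cells}, and the intervals $[i/P',(i+1)/P')$ \emph{fine cells}. Let $a^Q\in\R^4$ be the derivative of $g_j$ on the coarse cell $Q$. Then $|a^Q|\le L$.

\emph{Removal of bad points.} Call a fine cell \emph{bad} if it lies in an interval $\Delta$ that is a union of fine cells and has $\int_\Delta h>\eps|\Delta|$. A minimal family of such intervals covering all bad cells covers no point more than twice. So the bad cells have total length at most $(2/\eps)\int h\le1/(8LD)$. Each fine cell contains $w(t)$ for at most $LN/P'+1\le2LN/P'$ points $t\in A$. Discard all $t$ with $w(t)$ in a bad cell. At most $N/(4D)$ points are lost.

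Let $s,t$ be remaining points such that $u=w(s)$ and $u'=w(t)$ lie in the same coarse cell $Q$. The smallest interval of fine cells containing $u$ and $u'$ has length at most $|u-u'|+2/P'$, and the average of $h$ over it is at most $\eps$. Together with $|g-g_{j+1}|\le L/P'$, this gives
\begin{equation}\label{approx}
|g(u)-g(u')-(u-u')a^Q|\le\eps|u-u'|+4L/P'.
\end{equation}

\emph{Removal of cells with a small $0$th coordinate.} Suppose that $|a^Q_0|\le\sigma$. Coordinate $0$ of Eq.\ \ref{approx} then yields
\[
|s-t|\le(\sigma+\eps)/P+4L/P'\le3\sigma/P .
\]
So $Q$ contains $w(t)$ for at most $3\sigma N/P+1\le4\sigma N/P$ remaining points $t$. We used $N\ge P'\ge4LP/\sigma$ in both estimates. Discard these points for all such $Q$. At most $4\sigma N=N/(4D)$ further points are lost.

\emph{The subset.} At least $N/(2D)$ points are left. Hence at least $N/(2DP)$ of them have their $w$-values in a single coarse cell $Q$, and $a=a^Q$ satisfies $|a_0|>\sigma$. Put $N'=G(6DP)\le P'\le N$, and let $A'$ be a maximal $1/N'$-separated subset of these points. Each of the points is within distance $1/N'$ of an element of $A'$, and each element of $A'$ accounts for at most $2N/N'+1\le3N/N'$ of them. So $\#A'\ge N'/(6DP)$, and $A'$ is $G$-large.

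For distinct $s,t\in A'$ we have $|u-u'|\ge1/(LN')$. Because $P'\ge4L^2N'/\eps$, it follows that $4L/P'\le\eps|u-u'|$. By Eq.\ \ref{approx}, $(g(u)-g(u'))/(u-u')=a+\xi$ with $|\xi|\le2\eps\le\sigma/2$. For $l=1,2,3$ we conclude that
\[
\Big|\frac{U_l(s)-U_l(t)}{s-t}-\frac{a_l}{a_0}\Big|
=\frac{|a_0\xi_l-a_l\xi_0|}{|a_0|\,|a_0+\xi_0|}
\le\frac{2\eps L}{\sigma^2/2}=\frac1{2M}.
\]
So each $U_l$ is straight on $A'$. $QED$

\medskip
Now let $Z$ be an act that is not thin.

\step{1}{$Z(\Omega)$ has a $G$-large subset for every primitive recursive $G:\N\to\N$}
The function $k\mapsto G(4k)$ is not a modulus of $Z$. So $v_Z(1/N)>1/k$ for some $k$ and $N=G(4k)$. A maximal $1/N$-separated subset $A$ of $Z(\Omega)$ satisfies $v_Z(1/N)\le4\,\#A/N$. Thus Eq.\ \ref{large} holds with $D=4k$.

\step{2}{Reduction to a finite identity}
Consider the real vector space with one basis vector $[X]$ for each act $X$. Let $\mathcal V$ be the subspace spanned by the vectors
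\[
[X+Y]-[X]-[Y]\ \ (X,Y\text{ AC}),\qquad[\alpha X]-\alpha[X]\ \ (\alpha\in\R),\qquad[V]\ \ (V\text{ thin}).
\]
If $[Z]\notin\mathcal V$, then some linear form $\Lambda$ vanishes on $\mathcal V$ and has $\Lambda([Z])=1$. In that case $R(X)=\Lambda([X])$ is the required functional.

A vector of the first or second kind has the form $\sum_{l=1}^3c_l[U_l]$, where $\sum_lc_lU_l=0$ and a single act $W$ controls $U_1,U_2,U_3$. For the first kind take $W=X-Y$. By AC, the absolute increment of $W$ between two states is the sum of those of $X$ and $Y$. For the second kind take $W=(1+|\alpha|)X$, $U_3=0$, and $c_3=0$. It therefore suffices to refute every identity
\begin{equation}\label{formal}
[Z]=\sum_{i=1}^m\sum_{l=1}^3c_{il}[U_{il}]+\sum_{j=1}^q\gamma_j[V_j]
\end{equation}
in which each $V_j$ is thin and, for each $i$, $\sum_lc_{il}U_{il}=0$ and an act $W_i$ controls $U_{i1},U_{i2},U_{i3}$. Suppose that such an identity holds.

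\step{3}{Passing to a subset}
Put $C=\sum_{i,l}|c_{il}|+\sum_j|\gamma_j|$. Fix an integer $M>2C$ with $M\ge\|W_i\|$ for all $i$. Let $H_j$ be a primitive recursive modulus of $V_j$, and define
\[
G_0(D)=2D+\sum_{j=1}^qH_j(2MD),\qquad G_{n+1}=G_n^+ .
\]
Then $G_0\le\dots\le G_m$, and $G_m$ is primitive recursive. By Step 1, $Z(\Omega)$ has a $G_m$-large subset $A$. For each $t\in A$ choose a state $\omega_t$ with $Z(\omega_t)=t$, and regard each act $U$ as the function $t\mapsto U(\omega_t)$ on $A$. In this way $Z$ becomes the identity.

Call an act \emph{steep} on a set if it is straight there and has a slope of absolute value above $2/M$. All its slopes then exceed $1/M$ in absolute value. Suppose that, for some $i$, one of $U_{i1},U_{i2},U_{i3}$ is steep on the current set while not all three are straight. Because $W_i$ controls the steep act, it satisfies the hypotheses of Lemma \ref{diff}. We replace the current $G_n$-large set by a $G_{n-1}$-large subset on which all three acts are straight. They stay straight on all later subsets, so each $i$ is treated at most once. After at most $m$ replacements we reach a $G_0$-large set $A^*$ such that
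\begin{equation}\label{dichotomy}
\text{for each $i$, on $A^*$, either $U_{i1},U_{i2},U_{i3}$ are all straight or none is steep.}
\end{equation}

Let $D,N$ witness that $A^*$ is $G_0$-large. Then $\#A^*\ge N/D\ge2$. No $V_j$ is steep on $A^*$. Otherwise its range would contain a $1/(MN)$-separated set of at least $N/D$ points, giving $v_{V_j}(1/(MN))\ge1/(MD)$. But $MN\ge H_j(2MD)$ implies $v_{V_j}(1/(MN))\le1/(2MD)$.

\step{4}{The contradiction}
Fix distinct $s,t\in A^*$. For an act $U$, let $\lambda(U)=(U(\omega_s)-U(\omega_t))/(s-t)$ if $U$ is straight on $A^*$, and let $\lambda(U)=0$ otherwise. Then $\lambda(Z)=1$, and $|\lambda(U)|\le2/M$ whenever $U$ is not steep. If $U_{i1},U_{i2},U_{i3}$ are all straight, then $\sum_lc_{il}\lambda(U_{il})=0$. Apply the linear form $[U]\mapsto\lambda(U)$ to Eq.\ \ref{formal}. By Eq.\ \ref{dichotomy} and the end of Step 3,
\[
1=\sum_{i,l}c_{il}\lambda(U_{il})+\sum_j\gamma_j\lambda(V_j)\le\frac{2C}{M}<1 .
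\]
This contradiction proves (b).

For the last claim of the theorem, use (a) if $\sum_iX_i$ is thin, and use (b) with $Z=\sum_iX_i$ if it is not.\ep

\pf{Proof of Corollary \ref{cor}.} If $\F$ is finite, all acts are simple and hence thin, so (ii) follows from Theorem \ref{main}(a). Clearly (ii) implies (iii). If $\F$ is infinite, it contains infinitely many disjoint nonempty events. Some act $Z$ then takes every rational value in $[0,1]$, and this act has no modulus. Theorem \ref{main}(b) provides $R$ with $R(Z)=1$ and $R(Z^{\rm e})=R(Z^{\rm o})=0$. So (iii) fails.\ep

\pf{Proof of the claims in Example \ref{streams}.} If $X\in\ell^p$, then $O(\delta^{-p})$ of its terms exceed $\delta$ in absolute value. Hence $v_X(\eps)\le2(\delta+\eps)+O(\eps\delta^{-p})$. Taking $\delta=\eps^{1/(p+1)}$ shows that $X$ is thin.

For the second claim, let the stream $Z$ list, for $k=1,2,\dots$ in turn, the multiples of $1/F_k(k)$ in $[0,1/k]$. Then $Z$ converges to $0$ and $v_Z(1/F_k(k))\ge1/k$. Any modulus $G$ of $Z$ must thus satisfy $G(2k)>F_k(k)$ for all $k$. By the majorization theorem, $G$ is not primitive recursive. So Theorem \ref{main}(b) gives a violation at $Z^{\rm e}$ and $Z^{\rm o}$, both of which lie between $0$ and $Z$.\ep

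\pf{Proof of Theorem \ref{regular}.} We rely on Proposition \ref{maxmin}, whose proof below is independent. It is clear that (i) implies (ii) and (iii).

\step{1}{(ii) implies (i)}
Simple acts are dense, so the ball can be taken to have a simple center. By Eq.\ \ref{simple} it can be taken to have center $0$. Because $I(-X)=-I(X)$, $|I|$ is bounded on it. Lemma \ref{bv}(i) gives $I(nX)=nI(X)$ for integers $n$, so $I$ is continuous at $0$. Proposition \ref{maxmin} now gives (i).

\step{2}{(iii) implies (iv)}
Let $[a,b]$ be any interval containing the range of $X$. The map $f\mapsto\int_a^Xf(x)\,dx$ from $L^1[a,b]$ to $B(\Omega,\F)$ is linear and continuous. Its composition with $I$ is Borel measurable, and it is additive by Lemma \ref{bv}(i). By the Banach--Pettis theorem it is continuous. Taking $f=1_{[a,t]}$ shows that $I(\min(X,t))-I(a)$ is continuous in $t\in[a,b]$.

\step{3}{Under (iv), $I$ agrees on simple acts with a continuous linear functional}
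By Eq.\ \ref{simple}, $I$ is additive on simple acts. For each event $E$, the additive function $t\mapsto I(t1_E)$ is continuous on $[0,1]$, by (iv) for $X=1_E$. So it equals $t\mu(E)$, where $\mu(E)=I(1_E)$ is finitely additive. It suffices to show that $\mu$ is bounded, for then integration with respect to $\mu$ is the required functional.

Suppose not, and put $E_0=\Omega$. If $\mu$ is unbounded on the subevents of $E_{n-1}$, choose $E\subset E_{n-1}$ with $|\mu(E)|\ge2^n+|\mu(E_{n-1})|$. Both $E$ and $E_{n-1}\setminus E$ have $\mu$-value at least $2^n$ in absolute value. On the subevents of one of them $\mu$ is unbounded; call that one $E_n$. For $Y=\sum_{n\ge1}2^{-n}1_{E_n}$ we get
\[
|I(\min(Y,1-2^{-n}))-I(\min(Y,1-2^{1-n}))|=2^{-n}|\mu(E_n)|\ge1 .
\]
This contradicts (iv) at $t=1$.

\step{4}{(iv) implies (i)}
Subtract from $I$ the functional of Step 3. The difference $R$ is AC additive, satisfies (iv), and has $R(X+S)=R(X)$ for simple $S$. Put $\varphi_X(t)=R(\min(X,t))$. For $a<b$, the act $X1_{\{a<X\le b\}}$ differs from $\min(X,b)-\min(X,a)$ by a simple act. By Lemma \ref{bv}(i),
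\begin{equation}\label{layer}
R(X1_{\{a<X\le b\}})=\varphi_X(b)-\varphi_X(a).
\end{equation}
Suppose that $R(X)\ne0$. Then $\varphi_X$ is continuous, equals $0$ for small $t$, and equals $R(X)$ for large $t$. So there are infinitely many disjoint intervals $(a_n,b_n]$ with $\varphi_X(a_n)\ne\varphi_X(b_n)$. Put $A_n=\{a_n<X\le b_n\}$, and choose integers $m_n$ with $R(m_nX1_{A_n})\ge1$. By adding to $m_nX1_{A_n}$ a simple act that vanishes off $A_n$, we obtain an act $Y_n$ that vanishes off $A_n$, has values in $(2^{-n},2^{1-n}]$ on $A_n$, and has $R(Y_n)\ge1$. For $Y=\sum_{n\ge1}Y_n$, Eq.\ \ref{layer} gives
\[
\varphi_Y(2^{1-n})-\varphi_Y(2^{-n})=R(Y_n)\ge1\quad\text{for all }n.
\]
This contradicts continuity of $\varphi_Y$ at $0$. Hence $R=0$.\ep

\pf{Proof of Proposition \ref{baire}.} The set in question is the intersection, over $k\in\N$, of the sets $\{X:v_X(\eps)<1/k\text{ for some }\eps>0\}$. These contain the simple acts. They are open because $\|Y-X\|<\eps/2$ implies $v_Y(\eps/2)\le v_X(\eps)$.

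Let $\F$ be infinite, and take an act $Z$ without a modulus, as in the proof of Corollary \ref{cor}. Repeat Steps 1--4 of the proof of Theorem \ref{main}(b), with ``has a modulus'' in place of ``is thin'' and with arbitrary functions $\N\to\N$ in place of primitive recursive ones. Step 1 now holds for every $G$, and Lemma \ref{diff} was proved for every $G$. The other steps are unchanged. We obtain a homogeneous AC additive $R$ that vanishes on all acts with a modulus and has $R(Z)=1$. It has the Baire property because it vanishes off a meager set. It violates Eq.\ \ref{cauchy} at $Z^{\rm e},Z^{\rm o}$.\ep

\pf{Proof of Proposition \ref{maxmin}.} Any act and any constant are exclusive, and so are any two nonnegative acts with disjoint supports. Take an act $X\ge0$, a constant $c\ge0$, and an event $E$. Then
\begin{align*}
I((X+c)1_E)+I(c1_{E^c})&=I(X1_E+c)=I(X1_E)+I(c)\\
&=I(X1_E)+I(c1_E)+I(c1_{E^c}).
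\end{align*}
It follows that
\[
I(X+c1_E)=I((X+c)1_E)+I(X1_{E^c})=I(X1_E)+I(X1_{E^c})+I(c1_E)=I(X)+I(c1_E).
\]
Adding a constant to $X$ removes the restriction $X\ge0$. Every simple act is a constant plus finitely many acts $c1_E$ with $c\ge0$, so Eq.\ \ref{simple} follows by induction.

If $I$ is monotonic, then $c\mapsto I(c)$ is additive and nondecreasing, hence linear. So $|I(X)|\le I(1)\|X\|$, and $I$ is continuous at $0$. Now let $I$ be continuous at some $X_0$. Given $\eps>0$, choose $\delta$ so that $I$ varies by at most $\eps$ on the open ball of radius $2\delta$ around $X_0$. For any act $X$, choose a simple $S$ with $\|X+S-X_0\|<\delta$. Whenever $\|Y-X\|<\delta$, Eq.\ \ref{simple} gives
\[
|I(Y)-I(X)|=|I(Y+S)-I(X+S)|\le\eps .
\]
Thus $I$ is continuous. Additivity extends from the simple acts by density, and a continuous additive functional is linear.\ep

\section*{References}
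\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}
\item Aarnes, J.\,F. (1991). Quasi-states and quasi-measures. \emph{Advances in Mathematics} 86, 41--67.
\item Anger, B. (1977). Representation of capacities. \emph{Mathematische Annalen} 229, 245--258.
\item Aouani, Z., A. Chateauneuf, and C. Ventura (2021). Propensity for hedging and ambiguity aversion. \emph{Journal of Mathematical Economics} 97.
\item Couceiro, M., and J.-L. Marichal (2011). Axiomatizations of Lov\'asz extensions of pseudo-Boolean functions. \emph{Fuzzy Sets and Systems} 181, 28--38. arXiv:1007.0714.
\item Dhaene, J., and M. Denuit (1999). The safest dependence structure among risks. \emph{Insurance: Mathematics and Economics} 25, 11--21.
\item Jones, P.\,W. (1988). Lipschitz and bi-Lipschitz functions. \emph{Revista Matem\'atica Iberoamericana} 4, 115--121.
\item Kechris, A.\,S. (1995). \emph{Classical Descriptive Set Theory}. Springer.
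\item Ketonen, J., and R. Solovay (1981). Rapidly growing Ramsey functions. \emph{Annals of Mathematics} 113, 267--314.
\item P\'eter, R. (1967). \emph{Recursive Functions}. Academic Press.
\item Principi, G., P.\,P. Wakker, and R. Wang (2025). Anticomonotonicity for preference axioms: The natural counterpart to comonotonicity. \emph{Theoretical Economics} 20, 831--855. arXiv:2307.08542. Result numbers refer to the arXiv version of December 2024.
\item Schmeidler, D. (1986). Integral representation without additivity. \emph{Proceedings of the American Mathematical Society} 97, 255--261.
\item Tao, T. (2009). A quantitative version of the Besicovitch projection theorem via multiscale analysis. \emph{Proceedings of the London Mathematical Society} 98, 559--584. arXiv:0706.2646.
\item Wakker, P.\,P. (1993). Unbounded utility for Savage's ``Foundations of Statistics,'' and other models. \emph{Mathematics of Operations Research} 18, 446--485.
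\end{list}

\end{document}
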